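# Online Informative Path Planning with Non-Stationary Gaussian Processes: Budgets, Algorithms, and the Optimal Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot must map a Gaussian random field on an $R\times R$ square in minimum time, bringing the posterior variance below a threshold at every point. The kernel is non-stationary. Its hyperparameters form an unknown spatial field that changes by at most $1/W$ per unit distance. We determine the cost of not knowing this field. Against the best continuous tour planned with full knowledge of the kernel, the optimal competitive ratio is
$$1+\Theta\big((\ln R/W^2)^{1/4}\big)$$
whenever $\sqrt{\ln R}\,(\ln\ln R)^2\le W\le R$. For $W\le\sqrt{\ln R/\ln\ln R}$, the ratio stays bounded away from one.

The result covers the Attentive kernel and anisotropic kernels with varying lengthscales. It concerns the true posterior variance, allows no violation of the threshold, and charges for both travel and sensing. The proof rests on a regularity theorem for near-optimal tours, which also gives a formula for the mission budget and an offline approximation scheme.

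## I. Introduction

### Motivation: Mapping to a Prescribed Accuracy

A survey robot is most useful when its operator can state the required accuracy and leave the route and budget to the planner. A Gaussian process (GP) model makes this request precise: the posterior variance must be at most $\tau$ everywhere. Natural fields are rough in some places and smooth in others, so an efficient survey varies its density. The location of the rough places is rarely known in advance.

### Shortcomings of Existing Guarantees

Jakkala et al. [1] study this form of Informative Path Planning (IPP) with a known kernel and finitely many candidate locations. They show that GreedyCover [2] has the best possible ratio for a coverage surrogate, in which each evaluation point must be certified by a single measurement. The guarantee counts sensing locations and does not bound travel. They leave three problems open: coupled sensing and routing, continuous space, and unknown hyperparameters.

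### Research Gap: The Cost of Unknown Hyperparameters

An online planner should be compared with the best informed continuous tour, so the third problem involves the other two. That tour has no known description. It might also dwell for a long time in a few places to exploit faint correlations, which would make it very sensitive to errors in the kernel. A sharp online guarantee must rule out this fragility.

### Key Contributions

- **Optimal Competitive Ratio:** We prove matching upper and lower bounds for online IPP (Theorems 4 and 5). The lower bound applies to all adaptive, randomized planners, regardless of computing power.
- **Structure of Near-Optimal Tours:** For every Lipschitz kernel with exponentially decaying correlations, bounded dwell time suffices (Theorem 1). The optimal mission time is therefore additive up to boundary terms and Lipschitz in the kernel (Theorem 2).
- **Coupled Continuous-Space Planning:** For fixed $\epsilon$, a feasible tour within a factor $1+\epsilon$ of the optimum can be computed in time linear in the area (Theorem 3).

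## II. Related Work

### A. Planning with a Known Kernel

Suryan and Tokekar [3] study minimum-time mapping with a stationary squared exponential kernel. Dutta et al. [4] refute a lower bound used there. Assuming that correlations vanish beyond a range $r_{\max}$, they obtain a tour-length ratio of about $70.2\,r_{\max}/r_{\min}$, where $r_{\min}$ is the radius certified by one sample.

Non-stationary kernels are treated in [1], [2] through the coverage surrogate. Routing for that surrogate is a group Steiner problem, for which an $O(\log^2N)$ ratio with $N$ evaluation points is now known [5]. The hardness construction in [1] permits arbitrary long-range correlations and does not conflict with our results.

### B. Unknown Hyperparameters

- **Robotic mapping:** The Attentive kernel [6] is learned during the mission, while [2] fits it on a pilot path. Neither work gives a competitive guarantee.
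- **Experimental design:** Krause and Guestrin [7] bound the benefit of sequential design for information objectives. Müller-Gronbach and Ritter [8] give asymptotically optimal adaptive sampling for processes on an interval with unknown local smoothness. Theirs is the closest result in spirit, but it involves neither routing nor a pointwise constraint.
- **Bayesian optimization:** Guarantees with unknown hyperparameters [9], [10] concern finding a maximum.

### C. Analytical Tools

Our rate has the form of Stone's uniform rate for estimating a Lipschitz function of two variables [11]. We adapt the exponential weights of Combes and Thomas [12], Karp's tour patching [13], and near-additivity arguments for Euclidean functionals [14]. The lower bound uses a hypercube of local perturbations, as is standard in minimax theory.

**Research Gap:** To our knowledge, no earlier work gives a competitive ratio tending to one, or a matching lower bound, for online IPP under a posterior variance constraint.

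## III. Preliminaries: Gaussian Processes Along a Tour

**Tours and Observations:** A *tour* $\gamma$ is a closed trajectory with finitely many straight legs, each flown at a constant speed in $[0,1]$. The robot observes a centered GP $f$ with kernel $k$ through
$$dY_t=f(\gamma_t)\,dt+dN_t,$$
where $N$ is an independent standard Brownian motion. Waiting for time $t$ thus gives one measurement with noise variance $1/t$. The *occupation measure* $\mu$ records the time spent in each set.

**Posterior Variance:** Write $k(\nu,\nu')=\iint k\,d\nu\,d\nu'$. The posterior variance at $x$ is the error of the best linear predictor:
$$v_k(x\mid\mu)=\min_{a\in L^2(\mu)}\Big\{k(\nu,\nu)+\int a^2\,d\mu\Big\},\qquad \nu=\delta_x-a\mu. \tag{1}$$
The minimizer is the posterior covariance $u_x(z)$ of $f(x)$ and $f(z)$, which satisfies
$$u_x(z)=k(x,z)-\int k(z,y)u_x(y)\,d\mu(y). \tag{2}$$
In particular, $\int u_x^2\,d\mu\le v_k(x\mid\mu)=u_x(x)$. For further observations with occupation measure $\lambda$,
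$$v_k(x\mid\mu)-\int u_x^2\,d\lambda\ \le\ v_k(x\mid\mu+\lambda)\ \le\ v_k(x\mid\mu). \tag{3}$$
For the left inequality, apply (1) to the posterior kernel. The objective is then at least $v_k(x\mid\mu)-2\int au_x\,d\lambda+\int a^2\,d\lambda$.

## IV. Problem: Online IPP Under Bounded Uncertainty Constraints

### A. System Setup

All rectangles are closed and axis-parallel, with integer corners. A *cell* is a unit rectangle. We write $|P|$ for area, $\operatorname{per}(P)$ for perimeter, and $D(x,t)$ for a disc. The environment is $Q=[0,R]^2$.

Fix $K\ge1$ and a threshold $\tau\ge1/K$. Let $\mathcal K$ be the class of covariance kernels with
$$|k(x,y)|\le Ke^{-|x-y|},\qquad |k(x,y)-k(x',y)|\le K|x-x'|,\qquad k(x,x)\ge\tau+1/K.$$
Unit speed, unit noise and unit decay rate are choices of units. We compare kernels on a rectangle by
$$d_P(k,k')=\sup_{x,y\in P}e^{|x-y|/2}\,|k(x,y)-k'(x,y)|,$$
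and write $d$ for the supremum over the plane.

A tour in $P$ is *feasible* if $v_k(x\mid\mu)\le\tau$ for all $x\in P$. Let $\mathrm{OPT}_k(P)$ be the infimum of the durations of feasible tours.

### B. Non-Stationary Environmental Modeling

Let $\Theta\subset\mathbb R^p$ be compact. Let $F(x,\vartheta)$ be a centered Gaussian field on $\mathbb R^2\times\Theta$ that is stationary in $x$. A hyperparameter field $\theta:Q\to\Theta$ defines the environment $f(x)=F(x,\theta(x))$, with kernel $k_\theta$. A constant $\vartheta$ gives a stationary kernel $k_\vartheta$, which we view as a function of the displacement.

The family is *admissible* if three conditions hold.

- **(H1) Regularity:** $k_\theta\in\mathcal K$ for every 1-Lipschitz $\theta$, and $d_P(k_\theta,k_{\theta'})\le K\sup_P|\theta-\theta'|$.
- **(H2) Identifiability:** For every $\rho$ there is $C_\rho$ with the following property. For all $\vartheta,\vartheta'$, we have $|k_\vartheta-k_{\vartheta'}|\ge d(k_\vartheta,k_{\vartheta'})/C_\rho$ throughout some disc of radius $\rho$ centered within $C_\rho$ of the origin.
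- **(H3) Sample paths:** Almost surely, $F$ is continuous and is Lipschitz in $\vartheta$ uniformly over $x\in[0,1]^2$.

**Lemma 1 (Standard Kernels Are Admissible).** *The following families, specified by $\operatorname{cov}(F(x+h,\vartheta),F(x,\vartheta'))$, are admissible for a suitable $K$.*

1. *The Attentive kernel [6], with $\alpha>\tau$, at least two distinct lengthscales $\ell_j$, and $\vartheta=(w,z)$ a pair of nonnegative unit vectors:*
$$\alpha\,(z\cdot z')\sum_jw_jw_j'\,e^{-|h|^2/(2\ell_j^2)}.$$
2. *The kernel of Paciorek and Schervish [15], with $\vartheta=(\alpha,\Sigma)$, where $\tau<\alpha_0\le\alpha\le\alpha_1$, $\ \ell_0^2I\preceq\Sigma\preceq\ell_1^2I$ and $0<\ell_0<\ell_1$:*
$$\sqrt{\alpha\alpha'}\ \frac{(\det\Sigma\,\det\Sigma')^{1/4}}{\det((\Sigma+\Sigma')/2)^{1/2}}\ e^{-h^\top(\Sigma+\Sigma')^{-1}h}.$$

All proofs appear in the Appendix. The positive constants $c,C$ may change from line to line. They depend only on $K$ and, where one is involved, on the family.

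### C. Problem Statement

An online planner knows the family, $\tau$, $R$ and $W$, but not $\theta$. After each leg it chooses the next leg or stops, using its observations and private randomness.

The planner is *$\rho$-competitive* if, for every $(1/W)$-Lipschitz $\theta$, with probability at least $1/2$ it completes a tour that is feasible for the true kernel $k_\theta$ and has duration at most $\rho\,\mathrm{OPT}_{k_\theta}(Q)$. Let $\mathrm{CR}(R,W)$ be the infimum of the achievable $\rho$.

Throughout, $1\le W\le R$ and
$$\Lambda=\ln R,\qquad \eta=(\Lambda/W^2)^{1/4}.$$

## V. Optimization Objective: Mission Time

### A. Bounded Dwell Time

A tour is *$B$-bounded* if it spends time at most $B$ in each cell.

**Theorem 1 (Bounded Dwell Time).** *There is a constant $B_0$ with the following property. Let $k\in\mathcal K$, and consider a feasible tour in $P$ of duration $T$. Call a cell of $P$ overloaded if the tour spends more than $B_0$ there, and let $T^+$ be the time spent in the union of these cells. Then there is a $B_0$-bounded feasible tour of duration at most $T-T^+/8$.*

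### B. Locality and Stability

**Theorem 2 (Structure of the Optimum).** *Let $k,k'\in\mathcal K$, and let $P$ be a rectangle.*

*(a) $c|P|\le\mathrm{OPT}_k(P)\le C|P|$.*

*(b) For every partition of $P$ into rectangles $P_b$,*
$$\Big|\mathrm{OPT}_k(P)-\sum_b\mathrm{OPT}_k(P_b)\Big|\le C\sum_b\operatorname{per}(P_b).$$

*(c) $|\mathrm{OPT}_k(P)-\mathrm{OPT}_{k'}(P)|\le C\,d_P(k,k')\,|P|$.*

### C. Implications for the Mission Budget

**Corollary 1 (Budget Formula).** *Every admissible family has a Lipschitz cost density $\varphi:\Theta\to[c,C]$ such that, for every square $P$ of side $m$ and every $(1/W)$-Lipschitz $\theta$ with $W\ge1$,*
$$\Big|\mathrm{OPT}_{k_\theta}(P)-\int_P\varphi(\theta(x))\,dx\Big|\le C\Big(m+\frac{m^2}{\sqrt W}\Big).$$
*In both families of Lemma 1, $\varphi$ is non-constant along some Lipschitz curve in $\Theta$.*

## VI. Optimization Method: RollingSurvey

### A. Theoretical Foundations

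The online method calls an offline planner whose output tolerates errors in the kernel.

**Theorem 3 (Robust Approximation Scheme).** *There are a constant $B_1$ and a deterministic procedure $\mathrm{Plan}(k,P,\epsilon)$ with the following guarantee. Given $k\in\mathcal K$, a rectangle $P$ of aspect ratio at most 2, and $\epsilon>0$, it returns a $B_1$-bounded tour of duration at most $(1+C\epsilon)\mathrm{OPT}_k(P)$. This tour is feasible for every $k'\in\mathcal K$ with $d_P(k,k')\le\epsilon$. The procedure uses $2^{\mathrm{poly}(1/\epsilon)}|P|$ arithmetic operations and kernel evaluations.*

### B. Online Algorithm

RollingSurvey plans each block from the survey data of the preceding block. It uses constants $a,q_0,C_1$ that are fixed in the proof.

Given a completed block, lay a grid of disjoint open $a\times a$ squares $S_j$ inside it, indexed by a rectangular subset of $\mathbb Z^2$. Let
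$$X_j=\mu(S_j)^{-1}\int\mathbf 1\{\gamma_t\in S_j\}\,dY_t$$
be the average reading in $S_j$ during that block's tour. For each lag $q\in\mathbb Z^2$ with $0<|q|\le q_0$, let $\widehat M_q$ be the average of $X_jX_{j+q}$ over the available $j$. Let $M_q(k)$ be its expectation under the kernel $k$, with the tour held fixed.

**Algorithm 1: RollingSurvey$(\epsilon)$**

1. Set $r=\lceil\sqrt\Lambda/\epsilon\rceil$. Partition $Q$ into a grid of blocks $P_1,\dots,P_n$ with sides in $[r,2r]$, numbered so that consecutive blocks are adjacent. Fix an $\epsilon$-net $\Theta_\epsilon\subset\Theta$ of size $O(\epsilon^{-p})$.
2. Survey $P_1$ with a dense sweep that is feasible for all of $\mathcal K$.
3. For $b=1,\dots,n-1$:
   - Using the data from $P_b$, choose $\hat\vartheta_b\in\Theta_\epsilon$ to minimize $\max_q|\widehat M_q-M_q(k_\vartheta)|$.
   - Move to $P_{b+1}$ and fly $\mathrm{Plan}(k_{\hat\vartheta_b},P_{b+1},C_1\epsilon)$.
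4. Return to the start.

### C. Near-Optimal Competitive Guarantee

**Theorem 4 (Online Upper Bound).** *Fix an admissible family. Let $R$ be sufficiently large, and let $\eta\le\epsilon\le1$. For every $(1/W)$-Lipschitz $\theta$, with probability at least $1-1/R$, RollingSurvey produces a tour that is feasible for $k_\theta$ and has duration at most $(1+C\epsilon)\mathrm{OPT}_{k_\theta}(Q)$. It uses $2^{\mathrm{poly}(1/\epsilon)}R^2$ operations. For all $1\le W\le R$,*
$$\mathrm{CR}(R,W)\le1+C\min\{1,\eta\}.$$

### D. Limits of Online Planning

**Theorem 5 (Online Lower Bound).** *Fix an admissible family whose cost density is non-constant along some Lipschitz curve in $\Theta$. Let $R$ be sufficiently large.*

*(a) If $\sqrt\Lambda\,(\ln\Lambda)^2\le W\le R$, then $\mathrm{CR}(R,W)\ge1+c\eta$.*

*(b) If $W\le\sqrt{\Lambda/\ln\Lambda}$, then $\mathrm{CR}(R,W)\ge1+c$.*

> For these families, including the Attentive and Paciorek–Schervish kernels, and throughout the range in (a),
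> $$\mathrm{CR}(R,W)=1+\Theta\big((\ln R/W^2)^{1/4}\big).$$

## VII. Key Findings and Conclusion

### A. The Price of Online Planning

An online planner matches the informed optimum to first order once $W^2$ is much larger than $\ln R$. After its first block, RollingSurvey makes no detours to learn hyperparameters. Its leading overhead is a safety margin against estimation error, and Theorem 5 shows that no exploration strategy improves the order of this overhead.

### B. Remaining Frontiers

Our model uses continuous sensing in an obstacle-free square and assumes that $W$ is known. The constants depend on the kernel family and are not optimized. Ratio $1+O(\epsilon)$ takes linear time for fixed $\epsilon$, but attaining the optimal order takes time exponential in a power of $1/\eta$. Between the two ranges of Theorem 5, monotonicity in $W$ determines $\mathrm{CR}-1$ only up to a factor $O(\ln\ln R)$.

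## Appendix: Proofs

We omit the subscript of $v_k$ when the kernel is fixed. For $k\in\mathcal K$, we have $|u_x|\le K$ and $\int u_x^2\,d\mu\le K$. Dwell bounds $B$ are always at least 1.

### A. Two Operations on Tours

**Sweeping.** Waiting for time $t$ at $z$ gives variance at most $2K|x-z|+1/t$ at $x$, by taking $a=1/t$ in (1). In any cell, consider a loop that traces the boundary and waits at the points of a fine grid. With duration $C$, this loop brings the variance below $\tau/2$ throughout the cell, for every $k\in\mathcal K$.

Loops of touching cells intersect. If every component of a union of cells meets a given tour, we can therefore splice all their loops into that tour. This adds at most $C$ time per cell.

**Cutting.** Take finitely many arcs with endpoints on the boundary of a rectangle $S$. Together with $\partial S$, they form a connected graph. Pair consecutive odd-degree vertices along $\partial S$ and double the segment between each pair. The graph is now Eulerian.

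The arcs can thus be flown with their original timing, possibly reversed, in one tour that also traces $\partial S$ at most twice at unit speed. We use this in two ways:

- Keeping the arcs in the interior $S^\circ$ *restricts* a tour to $S$. A tour lying wholly in $S^\circ$ is left unchanged.
- Keeping the arcs outside $S$ *cuts $S$ out* of a tour that meets it.

### B. Screening, Perturbation, and Repair

The first lemma gives a decay rate that depends only on the density of $\mu$ at large scales.

**Lemma 2 (Screening).** *Let $k\in\mathcal K$ and $A,L\ge1$. Suppose that $\mu(D(z,t))\le At^2$ for all $z$ and all $t\ge L$. Then, for $|x-z|\ge L$,*
$$u_x(z)^2\le CAL^2\exp\big(-c\sqrt{|x-z|/A}\big).$$

*Proof.* Put $\kappa=1/(6\sqrt K)$, and define
$$m(s)=1+\int e^{-|s-|z-x||/4}\,d\mu(z),\qquad g(z)=\kappa\int_0^{|z-x|}m(s)^{-1/2}\,ds.$$
Note that $m(s')\ge e^{-|s-s'|/4}m(s)$. For points $y,z$, write $s=|y-x|$ and $\Delta=|s-|z-x||\le|y-z|$. Then
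$$|g(y)-g(z)|\le\kappa\Delta\min\{1,\ e^{\Delta/8}m(s)^{-1/2}\}.$$
Let $J(y,z)=k(y,z)\big(\cosh(g(y)-g(z))-1\big)$, so that $|J|\le K$. Since $\cosh t-1\le t^2e^{|t|}$ and $\Delta^2e^{-\Delta/4}\le9$,
$$|J(y,z)|\le9K\kappa^2e^{-\Delta/4}/m(s).$$
Hence $\int|J(y,z)|\,d\mu(z)\le1/4$ for every $y$.

Let $\nu=\delta_x-u_x\mu$ and $w=e^gu_x$, with norms taken in $L^2(\mu)$. Equation (2) and symmetrization give
$$u_x(x)-\|w\|^2=k(e^{2g}\nu,\nu)=k(e^g\nu,e^g\nu)+J(e^g\nu,e^g\nu).$$
The first term on the right is nonnegative. Also $e^g\nu=\delta_x-w\mu$ and $J(x,x)=0$. By Cauchy–Schwarz and the Schur test,
$$|J(e^g\nu,e^g\nu)|\le\sqrt K\,\|w\|+\|w\|^2/4.$$
Thus $\|w\|^2\le(\sqrt K+\|w\|/2)^2$, which gives $\|w\|\le2\sqrt K$.

Since $g$ is $\kappa$-Lipschitz, (2) now yields
$$|u_x(z)|\le Ke^{-g(z)}\Big[1+\|w\|\Big(\int e^{-|z-y|}\,d\mu(y)\Big)^{1/2}\Big]\le C\sqrt A\,L\,e^{-g(z)}.$$
For $t=|x-z|\ge L$,
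$$\int_0^tm(s)\,ds\le t+8\int e^{-(|y-x|-t)_+/4}\,d\mu(y)\le CAt^2.$$
Jensen's inequality gives $g(z)\ge\kappa t\,(CAt)^{-1/2}$, as required. ∎

**Lemma 3 (Perturbation).** *Let $\mu$ be $B$-bounded and supported in $P$, and let $x\in P$. Replacing $k\in\mathcal K$ by $k'\in\mathcal K$ changes $v(x\mid\mu)$ by at most $CB\,d_P(k,k')$. Moving $x$ and the mass of $\mu$ within $P$ by distances at most $h\le1$ changes it by at most $CB\sqrt h$.*

*Proof.* For $\nu=\delta_x-u_x\mu$, Cauchy–Schwarz and the Schur test give
$$\iint e^{-|y-z|/2}\,d|\nu|\,d|\nu|\le CB.$$
Using the old weights with the new kernel therefore increases (1) by at most $CB\,d_P(k,k')$.

When observations move, let each keep its weight. The covariance of points originally at $y,z$ changes by at most
$$C\min\{h,e^{-|y-z|}\}\le C\sqrt h\,e^{-|y-z|/2},$$
so the same estimate applies. Exchanging old and new proves the reverse bounds, since the moved measure is $CB$-bounded. ∎

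**Lemma 4 (Repair).** *Let $k\in\mathcal K$, and let $\mu$ come from a $B$-bounded tour in $P$. There are a radius $\rho=C\ln(2B)$ and a constant $c_1\le1/K$ such that the following hold.*

*(i) If $v(x\mid\mu)\le\tau+1/(2K)$, then $\int_{D(x,\rho)}u_x^2\,d\mu\ge c_1/B$. In particular, $\mu(D(x,\rho))\ge c/B$.*

*(ii) Let $\tau'\in[\tau/2,\tau]$. Suppose that $v(\cdot\mid\mu)\le\tau'+e_i$ on each cell $i$ of $P$, where $e_i\ge0$. With additional time at most $CB^3\sum_ie_i$, we can obtain a $(2B+C)$-bounded tour with variance at most $\tau'$ throughout $P$.*

*Proof.* (i) By (2),
$$\int k(x,y)u_x(y)\,d\mu(y)=k(x,x)-v(x\mid\mu)\ge1/(2K).$$
By Cauchy–Schwarz, the part outside $D(x,\rho)$ is at most $C\sqrt B\,e^{-\rho/2}\le1/(4K)$. The part inside is at most $\big(CB\int_{D(x,\rho)}u_x^2\,d\mu\big)^{1/2}$. This proves the first claim, and $|u_x|\le K$ gives the second.

(ii) Call a cell *good* if $e_i\le c_1/(2B)$, and *bad* otherwise. Define
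$$s(z)=\frac{2B}{c_1}\max\{e_i:\ i\text{ good},\ \operatorname{dist}(z,i)\le\rho\}\in[0,1],$$
with $\max\emptyset=0$. Slow the robot by the factor $1+s$. This adds time $\int s\,d\mu\le CB^2\rho^2\sum_ie_i$. Taking $a=u_x/(1+s)$ in (1) gives
$$v(x\mid(1+s)\mu)\le v(x\mid\mu)-\int\frac{s}{1+s}\,u_x^2\,d\mu.$$
By (i), the right side is at most $\tau'$ on every good cell.

Next, sweep all cells of $P$ within distance $\rho$ of a bad cell. We check that each component of this set meets the tour. It contains a component of the union of bad cells. The latter either is all of $P$ or shares a point $x$ with a good cell, in which case the tour enters $D(x,\rho)$ by (i).

Sweeping costs at most $C\rho^2\le CB\rho^2e_i$ per bad cell $i$. Since $\rho^2\le CB$, the total cost is as claimed. Each cell's dwell time is at most doubled and then increased by $C$. ∎

### C. Proof of Theorem 1

We choose a large constant $A$ and then a large integer $L$. Divide $P$ into tiles using a grid of spacing $L$. Call a tile $S$ *heavy* if $\mu(S)>AL^2$, and put $H=\sum_{S\text{ heavy}}\mu(S)$.

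*Replacement.* Cut out the heavy tiles one at a time. Each cut retains the boundary of the tile and every point of the tour outside it, so the tour continues to meet every heavy tile. Then sweep all cells within distance $L$ of a heavy tile.

A point lies in at most four tiles, so the cuts remove time at least $H/4$. The additions cost at most $CL^2$ per heavy tile. For large $A$, their total is at most $H/16$.

The new measure $\mu'$ gives mass at most $2AL^2$ to each tile. It is therefore $CAL^2$-bounded, and $\mu'(D(z,t))\le32At^2$ for $t\ge L$.

*Loss of accuracy.* Swept cells satisfy the constraint. Let $x$ lie in any other cell, and let $u_x$ be the posterior covariance under $\mu'$. Since $\mu\le\mu'+\sum_{S\text{ heavy}}\mu|_S$, inequality (3) gives
$$v(x\mid\mu')\le\tau+\sum_{S\text{ heavy}}\int_Su_x^2\,d\mu.$$
Here $x$ is farther than $L$ from every heavy tile, so Lemma 2 applies. At most $Ct^2$ cells lie within distance $t\ge L$ of a tile. Summing over cells, the excesses $e_i$ above $\tau$ satisfy
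$$\sum_ie_i\le C_A\,e^{-c_A\sqrt L}\,H,$$
where $c_A,C_A$ do not depend on $L$.

*Repair.* Lemma 4 restores feasibility in additional time
$$C(AL^2)^3\,C_A\,e^{-c_A\sqrt L}\,H,$$
which is at most $H/16$ for large $L$. The final tour has duration at most $T-H/8$ and is $B_0$-bounded for a constant $B_0\ge AL^2$. Every overloaded cell of the original tour lies in a heavy tile, so $T^+\le H$. ∎

### D. Proofs of Theorem 2 and Corollary 1

Let $\mu^+$ be the restriction of $\mu$ to the union of the overloaded cells.

**Lemma 5 (Local Cost).** *There are constants $c_2,C_2$ with the following property. For a tour in $P$ and a rectangle $S\subset P$, define*
$$Z_S=\mu(S^\circ)+C_2\int e^{-c_2\sqrt{\operatorname{dist}(z,S)}}\,d\mu^+(z).$$
*If the tour is feasible for $k\in\mathcal K$, then $Z_S\ge\mathrm{OPT}_k(S)-C_2\operatorname{per}(S)$.*

*Proof.* Restrict the tour to $S$, and cut out each overloaded cell of $S$ that it meets. The result $\mu'$ is $C$-bounded and has duration at most
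$$\mu(S^\circ)+2\operatorname{per}(S)+C\mu^+(S).$$
We have $\mu\le\mu'+\lambda$, where $\lambda=\mu^++(\mu-\mu^+)|_{P\setminus S^\circ}$. By (3), Lemma 2 with $L=1$, and $|u_x|\le K$, the excesses on the cells of $S$ satisfy
$$\sum_ie_i\le C\int\sum_ie^{-c\sqrt{\operatorname{dist}(z,i)}}\,d\lambda(z)\le C\int e^{-c_2\sqrt{\operatorname{dist}(z,S)}}\,d\lambda(z).$$
The second part of $\lambda$ has bounded mass per cell and lies outside $S^\circ$. It thus contributes at most $C\operatorname{per}(S)$. Lemma 4(ii) finishes the proof. ∎

**Proof of Theorem 2.** (a) Sweeping gives the upper bound. For the lower bound, Theorem 1 lets us assume that the tour is $B_0$-bounded. Lemma 4(i) gives $\mu(D(x,\rho))\ge c$ for all $x\in P$. Integrate over $x$.

(b) Take a feasible tour in each $P_b$, connect it to $\partial P_b$ by a straight out-and-back leg, and add a loop around every $\partial P_b$. These join into one feasible tour at extra cost $C\sum_b\operatorname{per}(P_b)$. Conversely, apply Lemma 5 to a nearly optimal $B_0$-bounded tour, for which $\mu^+=0$, and sum over $b$.

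(c) By Lemma 3, a $B_0$-bounded tour feasible for $k$ has excess at most $Cd_P(k,k')$ under $k'$. Repair it with Lemma 4(ii), and then exchange the kernels. ∎

**Proof of Corollary 1.** For a constant $\vartheta$, put $o(m)=\mathrm{OPT}_{k_\vartheta}([0,m]^2)/m^2$. Tiling a square of side $mm'$ in two ways gives $|o(m)-o(m')|\le C/m+C/m'$. So $o(m)$ has a limit $\varphi(\vartheta)$, which lies in $[c,C]$ and is Lipschitz by Theorem 2 and (H1). Tiling large squares by copies of a rectangle $S$ gives
$$\big|\mathrm{OPT}_{k_\vartheta}(S)-\varphi(\vartheta)|S|\big|\le C\operatorname{per}(S).$$

Partition $P$ into rectangles with sides in $[w,2w]$, where $w=\min\{m,\lceil\sqrt W\rceil\}$, and freeze $\theta$ on each. Theorem 2 bounds the total error by $Cm^2(1/w+w/W)$. This proves the formula.

Both families of Lemma 1 contain a Lipschitz curve joining two isotropic squared exponential kernels with equal amplitude and lengthscales $\ell<\ell'$. Dilate a tour feasible for the first kernel by $\ell'/\ell$ in space and time. It becomes feasible for the second kernel on the dilated square. Rounding the side up to an integer costs $O(m)$ by sweeping. The second cost density is therefore at most $\ell/\ell'$ times the first. ∎

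### E. Proof of Theorem 3

If $\epsilon$ exceeds a small constant, sweep $P$. Otherwise let $w=\lceil1/\epsilon\rceil$ and $h=w^{-2}$. Partition $P$ into pieces with sides in $[w,2w]$, or leave it whole if both sides are at most $2w$.

Fix a piece $S$. Call a tour *discrete* if its waypoints lie in $h^2\mathbb Z^2$ and every leg lasts $h+2h^2$. Take a $B_0$-bounded feasible tour of duration at most $\mathrm{OPT}_k(S)+\epsilon$. Pad its duration to a multiple of $h$, record its positions at multiples of $h$, and round them to the grid.

This gives a discrete tour of duration at most $\mathrm{OPT}_k(S)+C\epsilon|S|$. Its occupation measure arises from the original by adding mass and moving mass by at most $Ch$. It is $C$-bounded, and its variance is at most $\tau+C\epsilon$ by Lemma 3.

There are $2^{\mathrm{poly}(w)}$ discrete tours of duration at most $C|S|$. For each $C$-bounded one, Lemma 3 lets us compute the maximum variance to within $\epsilon$, by moving $x$ and the mass to a fine grid. Exhaustive search thus finds a tour with the bounds above, up to a change of constants.

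Join the pieces as in Theorem 2(b). The result is $B$-bounded for a constant $B$. It has variance at most $\tau+C\epsilon$ and duration at most $\mathrm{OPT}_k(P)+C\epsilon|P|$.

The output of Lemma 4(ii) is $B_1$-bounded with $B_1=2B+C$, whatever its target. Apply it with $\tau'=\tau-CB_1\epsilon$, where $C$ is the constant of Lemma 3, and with all $e_i$ equal to a constant multiple of $\epsilon$. This costs $O(\epsilon|P|)$, and Lemma 3 gives feasibility for every $k'$ with $d_P(k,k')\le\epsilon$. Theorem 2(a) converts the additive error into a relative one. ∎

### F. Proof of Theorem 4

*Identifiability along every planned tour.* Each block tour is $B_1$-bounded and feasible for some kernel in $\mathcal K$. By Lemma 4(i), there is a constant integer $a$ such that $c\le\mu(S_j)\le C$ for every square $S_j$.

For $q\ne0$, the noises in $X_j$ and $X_{j+q}$ are independent. So $M_q(k)$ is an average of $k(y,z)$ over pairs in the block with $z-y\in aq+[-a,a]^2$. In particular,
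$$|M_q(k)-M_q(k')|\le d_{P_b}(k,k'). \tag{4}$$
Every disc of radius $5a$ contains such a set of displacements for some $q\ne0$. If $k_\vartheta\ne k_{\vartheta'}$, their difference has constant sign on the disc supplied by (H2). Hence, for a constant $q_0$,
$$\max_{0<|q|\le q_0}|M_q(k_\vartheta)-M_q(k_{\vartheta'})|\ge c\,d(k_\vartheta,k_{\vartheta'}). \tag{5}$$
For large $R$, each of these lags has at least $cr^2$ available pairs.

*Concentration.* For a fixed block tour, $X$ is a centered Gaussian vector. Its covariance matrix has bounded absolute row sums, and hence bounded operator norm. For such a vector and any matrix $G$, the Hanson–Wright inequality [16] states that
$$\Pr\Big(|X^\top GX-\mathbb E X^\top GX|>C\big(\|G\|_F\sqrt t+\|G\|_{\mathrm{op}}\,t\big)\Big)\le2e^{-t}.$$
For $\widehat M_q$, we have $\|G\|_F\le C/r$ and $\|G\|_{\mathrm{op}}\le C/r^2$.

Plan is deterministic, so each block has at most $|\Theta_\epsilon|\le CR^{p/2}$ possible tours. Draw independent observation noise in advance for every block and every possible tour. This does not change the law of the mission. Take $t$ to be a large multiple of $\Lambda$, and apply a union bound over blocks, tours and lags. With probability at least $1-1/R$, all these statistics satisfy
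$$|\widehat M_q-M_q(k_\theta)|\le C\epsilon. \tag{6}$$
In particular, (6) holds for the adaptively selected tours. Assume this event from now on.

*Feasibility.* Fix $x_b\in P_b$ and put $\vartheta_b=\theta(x_b)$. Since $r/W\le2\eta^2/\epsilon\le2\epsilon$, (H1) gives $d_P(k_\theta,k_{\vartheta_b})\le C\epsilon$ for both $P=P_b$ and $P=P_{b+1}$.

By (4) and (6), the net point nearest $\vartheta_b$ fits every statistic to within $C\epsilon$. So does the minimizer $\hat\vartheta_b$. Inequality (5) then gives $d(k_{\hat\vartheta_b},k_{\vartheta_b})\le C\epsilon$, and therefore
$$d_{P_{b+1}}(k_\theta,k_{\hat\vartheta_b})\le C_1\epsilon.$$
This defines $C_1$. The choice is not circular, because the estimates use only the dwell bound $B_1$, which is independent of the accuracy passed to Plan. By Theorem 3 and (3), the mission is feasible for $k_\theta$.

*Cost.* By Theorems 2(c) and 3, each block after the first costs at most $\mathrm{OPT}_{k_\theta}(P_b)+C\epsilon|P_b|$. The first block costs $Cr^2$. Transfers and the return cost $CR^2/r$. Theorem 2(b) bounds the total by
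$$\mathrm{OPT}_{k_\theta}(Q)+C\big(\epsilon R^2+R^2/r+r^2\big).$$
We have $1/r\le\epsilon$ and $r^2\le4\sqrt\Lambda\,R\le C\epsilon R^2$. Theorem 2(a) now gives the stated ratio.

It suffices to compute each $M_q(k_\vartheta)$ to within $\epsilon$, so the running time follows from Theorem 3. For the bound on $\mathrm{CR}$, take $\epsilon=\eta$ if $\eta\le1$, and sweep $Q$ otherwise. ∎

### G. Proof of Theorem 5

We hide a small, costly perturbation in a random half of the blocks. A successful planner must provide for every one of them, and this forces it to provide for many unperturbed blocks too.

**Step 1: The instances.** Let $\vartheta:[0,1]\to\Theta$ be a Lipschitz curve such that $\phi=\varphi\circ\vartheta$ satisfies $\phi(1)>\phi(0)$. We choose a large constant $C_*$, then a small constant $c_0$, and then take $R$ large.

Set $\beta=c_0\eta$ in case (a) and $\beta=c_0$ in case (b). Put
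$$r=\lceil C_*(\beta W+1/\beta)\rceil,\qquad n=\lfloor R/r\rfloor^2.$$
In both cases $n\ge\sqrt R$ and $nr^2\ge R^2/4$. Partition $Q$ into $n$ square blocks $P_b$ of side $r$ and at most two leftover rectangles.

Let $h_b(x)=(2\beta/r)\operatorname{dist}(x,\partial P_b)$ on $P_b$, and let it vanish elsewhere. For a set $\omega$ of blocks and a number $s_0\in[0,1-\beta]$, define
$$\theta_\omega(x)=\vartheta\Big(s_0+\sum_{b\in\omega}h_b(x)\Big).$$
Its Lipschitz constant is at most $C\beta/r\le1/W$. The optimum on a block takes one value $O_1$ if $b\in\omega$ and another value $O_0$ otherwise.

For $0\le h\le\beta$,
$$\int_0^{1-\beta}\big(\phi(s+h)-\phi(s)\big)\,ds\ge h\big(\phi(1)-\phi(0)-C\beta\big)\ge ch.$$
Since $\int h_b=\beta r^2/3$, we can choose $s_0$ so that $\int_{P_b}\big(\phi(s_0+h_b)-\phi(s_0)\big)\ge c\beta r^2$. Corollary 1 and $\beta r\ge C_*$ give
$$O_1-O_0\ \ge\ c\beta r^2-C\big(r+r^2\sqrt{\beta/r}\big)\ \ge\ c\beta r^2/2. \tag{7}$$

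**Step 2: Underserved blocks.** Consider a $\rho$-competitive planner. We may assume $\rho\le1+\beta$, since otherwise we are done. We may also abort it at time $CR^2$, and count failure to finish as failure.

Draw $\omega$ uniformly, independently of $F$. Let $E$ be the event of success, so that $\Pr(E)\ge1/2$. Write $\mathrm{OPT}$ for the optimum of the drawn instance, and $T$ for the planner's duration. On $E$, Theorem 1 gives
$$T^+\le8(T-\mathrm{OPT})\le C\beta nr^2. \tag{8}$$

Define
$$U=\{b:\ Z_{P_b}<O_1-4C_2r\},$$
with $U=\emptyset$ if no tour is completed. This set depends only on the trajectory. By Lemma 5, success implies $U\cap\omega=\emptyset$.

**Step 3: Information per block.** The environment is $f_\emptyset+\sum_{b\in\omega}g_b$, where
$$g_b(x)=F\big(x,\vartheta(s_0+h_b(x))\big)-F\big(x,\vartheta(s_0)\big)$$
vanishes outside $P_b^\circ$. On a cell $i$, we have $|g_b|\le C\beta\xi_i$, where $\xi_i$ is the Lipschitz constant of $F$ in $\vartheta$ over that cell.

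The $\xi_i$ are identically distributed. An almost surely finite Gaussian seminorm has a finite square-exponential moment [17], so (H3) gives $\mathbb Ee^{c\xi_i^2}\le C$. Moreover,
$$I_b:=\int g_b^2\,d\mu\le C\beta^2\Big(B_0\sum_{i\subset P_b}\xi_i^2+\mu^+(P_b^\circ)\max_{i\subset P_b}\xi_i^2\Big).$$

For a large enough $C$, the expected number of blocks with $\sum\xi_i^2>Cr^2$ or $\max\xi_i^2>C\ln(2r)$ is at most $n/100$. By (8), on $E$ at most $n/100$ blocks have $\mu^+(P_b^\circ)>C\beta r^2$. Every other block satisfies
$$I_b\le C\beta^2r^2\big(1+\beta\ln(2r)\big).$$

In case (a), $\beta\ln(2r)\le C$ and $\beta r\le C(c_0^2\sqrt\Lambda+1)$. So the right side is at most $C(c_0^4\Lambda+1)$. In case (b), $\ln(2r)\le\ln\Lambda$, and the right side is at most $C(c_0^4\Lambda+\ln\Lambda)$. For small $c_0$, both bounds are at most $\frac14\ln n$. Thus
$$\sum_b\Pr\big(E,\ I_b>\tfrac14\ln n\big)\le n/50. \tag{9}$$

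**Step 4: Switching one block.** Define
$$L_b=\exp\Big(\int g_b(\gamma_t)\,dN_t-\tfrac12I_b\Big).$$
Condition on $F$ and on the planner's private randomness. The drifts and the time horizon are then bounded. For $b\notin\omega$, Girsanov's theorem says that $L_b$ is the likelihood ratio of the observations under $\omega\cup\{b\}$ to those under $\omega$. These two sets have equal prior probability, so
$$\Pr(U\cap\omega=\{b\})=\mathbb E\big[L_b\,\mathbf 1\{b\in U,\ U\cap\omega=\emptyset\}\big].$$
The events on the left are disjoint for different $b$. Summing gives
$$\sum_b\Pr\big(E,\ b\in U,\ L_b\ge n^{-1/2}\big)\le n^{1/2}. \tag{10}$$
The variable $L_b^{-1}e^{-I_b}$ is also a stochastic exponential, so its expectation is at most 1. Markov's inequality gives
$$\Pr\big(L_b<n^{-1/2},\ I_b\le\tfrac14\ln n\big)\le n^{-1/4}. \tag{11}$$

Together, (9)–(11) show that $\mathbb E[\,|U|\mathbf 1_E]\le n/50+o(n)$. Also, $\Pr(|\omega|>0.6n)=o(1)$. With positive probability, therefore, $E$ occurs with $|U|\le n/4$ and $|\omega|\le0.6n$.

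**Step 5: The overhead.** On this event, at least $0.15n$ blocks lie outside $U\cup\omega$. Each has optimum $O_0$, yet satisfies $Z_{P_b}\ge O_1-4C_2r$. Apply Lemma 5 to all other rectangles $S$ of the partition. Theorem 2(b), (7) and $\beta r\ge C_*$ give
$$\sum_SZ_S\ \ge\ \mathrm{OPT}+0.15\,n(O_1-O_0)-Cnr\ \ge\ \mathrm{OPT}+c\beta R^2.$$
On the other hand, $\sum_Se^{-c_2\sqrt{\operatorname{dist}(z,S)}}\le C$ for every $z$. By (8),
$$\sum_SZ_S\le T+CT^+\le\mathrm{OPT}+C(T-\mathrm{OPT}).$$
Hence $T-\mathrm{OPT}\ge c\beta R^2$. Since $T\le\rho\,\mathrm{OPT}$ and $\mathrm{OPT}\le CR^2$, we obtain $\rho\ge1+c\beta$. This proves both parts. ∎

### H. Proof of Lemma 1

For the Attentive kernel, take
$$F(x,\vartheta)=\sqrt\alpha\sum_{j,l}w_jz_l\,f_{jl}(x),$$
where the $f_{jl}$ are independent unit-variance squared exponential fields with lengthscale $\ell_j$. For the second family, convolve one white noise with the $L^2$-normalized function $e^{-y^\top\Sigma^{-1}y}$ and multiply by $\sqrt\alpha$.

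In both cases the covariance is smooth in all arguments. It and its first derivatives have Gaussian decay in $h$, uniformly on $\Theta$. Together with $\alpha>\tau$, this gives (H1). Smoothness also gives a smooth version of $F$, and hence (H3).

Suppose that (H2) fails for some $\rho$. Take a violating pair $\vartheta_m,\vartheta_m'$ for each value $C_\rho=m$. Normalize $k_{\vartheta_m}-k_{\vartheta_m'}$ by $d(k_{\vartheta_m},k_{\vartheta_m'})$ in the first family. In the second, normalize by $|\vartheta_m-\vartheta_m'|\ge c\,d(k_{\vartheta_m},k_{\vartheta_m'})$. By compactness, a subsequence converges locally uniformly to a function $\psi$. This function has a zero in every closed disc of radius $\rho$.

In the first family, $\psi$ is a nonzero linear combination of the base kernels. Its longest lengthscale dominates at infinity, so its zeros form a bounded set.

In the second family, $\psi$ is either a nonzero multiple of the difference of two distinct Gaussians, or a Gaussian times a nonzero polynomial of degree at most two. In either case its zeros lie on a conic.

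Bounded sets and conics miss arbitrarily large discs, which is a contradiction. ∎
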